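# Two-Port Networked Systems on Trees: When Nonlinear Perturbations Are No Worse Than Linear Time-Invariant Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networked control systems in which linear time-invariant (LTI) devices and junctions are joined by uncertain two-port channels. In a cascade, nonlinear time-varying channel perturbations are known to be no more harmful than LTI ones of the same gain. We show that the same holds for every nominally stable reciprocal network on a tree, and on any graph if the uncertainty bounds are balanced around its cycles. Robust stability is then equivalent to one explicit $\mathcal H_\infty$ inequality.

The main result is a converse for trees in which every device affects every other and no channel has redundant coordinates. The two perturbation classes are equally harmful, for all stabilizing devices and all bounds, in exactly two cases: reciprocal networks of scalar devices, and cascades whose relays are constant multiples of unitary transmissions. If the junctions of such a tree are static and its channels scalar, any failure of reciprocity makes the ratio of the two stability margins unbounded as the devices and bounds vary.

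## I. Introduction

A controller that acts through a network is only as reliable as the channels that carry its signals. A bidirectional channel distorts the signals in both directions and lets them leak into one another. Both effects are captured by a two-port network with transmission matrix $I+\Delta$, where only a bound on the gain of $\Delta$ is known [3], [4]. In this study, many plants, controllers and junctions are joined by such channels.

Our starting point is a theorem of Zhao, Khong and Qiu [1], which builds on [5] and is extended in [2]. Let a plant $P$ and a stabilizing controller $C$, with stability margin $b_{P,C}$, communicate through a cascade of channels with $\|\Delta_k\|\le r_k$. The system is robustly stable if and only if
$$\sum_k\arcsin r_k<\arcsin b_{P,C}.\tag{1}$$
The condition is the same for LTI and for nonlinear perturbations.

This coincidence is unusual. With several uncertain blocks, robustness against LTI perturbations is governed by the structured singular value $\mu$ [6], which is NP-hard to compute [7]. Robustness against nonlinear time-varying perturbations is governed by a small-gain condition with constant scalings [8], [9], which is generally much more demanding. We ask which networks make the two coincide, and what replaces (1) in them. There are three results.

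1. For reciprocal trees, and for reciprocal graphs with balanced bounds, both kinds of robustness are equivalent to one $\mathcal H_\infty$ inequality (Theorem 1). The design of one scalar controller is then a convex problem.
2. Under two nondegeneracy assumptions, we find all trees on which the coincidence holds for every choice of stabilizing devices (Theorem 2). With scalar devices, reciprocity is necessary. If even one device is multivariable, only the cascade of [1] remains, up to scaled unitary relays.
3. For such trees with static junctions and scalar channels, the worst-case ratio of the two margins is either one or infinite (Theorem 3).

Theorem 1 uses the observation of Yamamoto and Kimura [10] that $\mu$ equals the largest singular value for symmetric matrices. The added step is a change of variables that makes two-port uncertainty respect the symmetry. We also use the Youla parametrization [14], the cycle criterion for symmetrizing a matrix [16], and a time-varying destabilizer in the spirit of [8], [9]. To our knowledge, Theorems 2 and 3 have no earlier counterpart.

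Other work on structured networks goes in different directions. Positivity also gives exact robustness tests [11], but it restricts the dynamics of the devices. Arbitrary graphs with uncertain links are treated in [12] by sufficient conditions. Cactus networks of LTI systems are treated in [13], with necessity for a single cycle.

Section II sets up the model. Section III treats reciprocal networks, Section IV classifies trees, and Section V concludes. Three proofs are deferred to the appendices.

## II. Preliminaries

### A. Signals and Systems

Signals are locally square integrable on $[0,\infty)$. We write $\|x\|_\tau$ for the $L_2$ norm on $[0,\tau]$ and $|\cdot|$ for the Euclidean norm. A *perturbation of gain at most $r$* is a causal operator with $\|\Delta x\|_\tau\le r\|x\|_\tau$ for all $x$ and $\tau$. As in [1], it may be nonlinear and time-varying.

The stable proper real rational matrices form $\mathcal{RH}_\infty$. A strictly proper member can be given arbitrary complex values at any two frequencies in $(0,\infty)$. A *generic* frequency is one in $(0,\infty)$ outside some finite set. Transposes are never conjugated, and $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$.

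### B. Two-Port Channels on a Graph

Consider a finite connected directed graph without self-loops. Its edges are called *links*. Link $e$ carries a signal $x_e$ at its tail and a signal $x_e'$ at its head, each with $n_e$ components, and
$$x_e'=x_e+\Delta_ex_e+d_e,\tag{2}$$
where $d_e$ is a disturbance. These vectors list the signals travelling in both directions, so the orientation only fixes how (2) is written.

Node $v$ imposes an equation $K_v\xi=0$ on the vector $\xi$ of signals at its link ends. Here $K_v\in\mathcal{RH}_\infty$, and the total number of rows is $\sum_en_e$.

Nodes of degree one are *devices*, and the others are *junctions*. Device $k$ is attached to link $e_k$ and has $p_k\ge1$ rows, with $m_k:=n_{e_k}-p_k\ge1$. For instance, a plant with left coprime factorization $\tilde M^{-1}\tilde N$ has $K_k=[-\tilde N\ \ \tilde M]$. A link with $n_e=2$ is called *scalar*, and so is a device attached to it.

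Stack the node equations as $K_{\rm t}x+K_{\rm h}x'=0$, and put $K=K_{\rm t}+K_{\rm h}$. We always assume *nominal stability*, that is, $K^{-1}\in\mathcal{RH}_\infty$. In particular, each $K_v(j\omega)$ has full row rank, so its kernel is continuous in $\omega\in[0,\infty]$. With $w=x'-x$, the node equations are equivalent to $x=Gw$, where
$$G=-K^{-1}K_{\rm h}.$$
We put $H=I+2G$, so that $x'+x=H(x'-x)$.

### C. Robust Stability

**Definition 1.** The network is *stable* if there is a constant $c$ such that $\|w\|_\tau\le c\|d\|_\tau$ for all solutions and all $\tau$. Given bounds $r=(r_e)$ in $[0,1)$, it is *robust at $r$* if it is stable for all perturbations of gains at most $r_e$. It is *LTI-robust at $r$* if it is stable for all such perturbations in $\mathcal{RH}_\infty$.

The following two sources of instability are essentially standard. A proof is in Appendix A.

**Lemma 1.**

(a) Suppose that $w\ne0$ satisfies $|w_e|\le r_e|(G(j\omega)w)_e|$ for all $e$, with $w$ real if $\omega\in\{0,\infty\}$. Then the network is not LTI-robust at $r$.

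(b) Let $\omega_1\neq\omega_2$ lie in $(0,\infty)$, and let $w^1,w^2$ be vectors, not both zero. Suppose that
$$\sum_{i=1}^2|w^i_e|^2<r_e^2\sum_{i=1}^2|(G(j\omega_i)w^i)_e|^2$$
on every link where they do not both vanish. Then linear time-varying perturbations of gains at most $r_e$ can destabilize the network.

## III. Reciprocal Networks

**Definition 2.** The network is *reciprocal* if there are skew-symmetric real rational matrices $\Omega_e$ and constants $\gamma_e>0$ with two properties. First, $\Omega_e(j\omega)/\gamma_e$ is unitary for every $\omega$. Second, for every node $v$, every $\omega$ and all $\xi,\tilde\xi\in\ker K_v(j\omega)$,
$$\sum_{e\text{ into }v}\xi_e^T\Omega_e\tilde\xi_e=\sum_{e\text{ out of }v}\xi_e^T\Omega_e\tilde\xi_e.\tag{3}$$

When $x_e$ consists of voltages and currents and $\Omega_e=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$, this is the reciprocity of circuit theory. It holds for multiports with symmetric impedance matrices, which need not be passive or stable. A scalar device always satisfies (3), because its kernel is one-dimensional.

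Let $\Omega=\operatorname{diag}(\Omega_e)$. Summing (3) over the nodes gives $(G+I)^T\Omega(G+I)=G^T\Omega G$. Hence
$$G^T\Omega+\Omega G+\Omega=0,\qquad (\Omega H)^T=\Omega H.\tag{4}$$

Put $\theta_e=\arcsin r_e$. Call $r$ *balanced* if there are node weights $\lambda_v>0$ with
$$\lambda_{{\rm tail}(e)}=\lambda_{{\rm head}(e)}\cos\theta_e\quad\text{for every }e.$$
On a tree, every $r$ is balanced. In general, balance means that around each cycle the forward links and the backward links have the same product of cosines.

For $\rho_e\ge0$ and $\gamma_e>0$, let $R=\operatorname{diag}(\rho_eI)$, $\Gamma=\operatorname{diag}(\gamma_eI)$ and
$$A_\rho=R^{1/2}\Gamma^{1/2}H\,\Gamma^{-1/2}R^{1/2}.$$

**Theorem 1.** *Let the network be nominally stable and reciprocal. If $r$ is balanced, the following are equivalent:*

1. *the network is robust at $r$;*
2. *the network is LTI-robust at $r$;*
3. *with $\rho_e=\tan(\tfrac12\arcsin r_e)$,*
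$$\|A_\rho\|_\infty<1.\tag{5}$$

*For arbitrary $r$, LTI-robustness at $r$ implies robustness at the bounds $r_e/(1+r_e)$.*

No search over scalings is needed in (5). For circuit reciprocity, $\Gamma=I$. Before the proof we give a lemma that does not use reciprocity.

**Lemma 2.** Let $r$ be balanced and $\rho_e=\tan(\theta_e/2)$.

(a) If (5) holds for some choice of $\gamma_e>0$, the network is robust at $r$.

(b) Suppose that a nonzero pair $(\xi,\xi')$ satisfies the node equations at a frequency $\omega$, is real if $\omega\in\{0,\infty\}$, and obeys $|\xi_e'-\xi_e|\le\rho_e|\xi'_e+\xi_e|$ for all $e$. Then the network is not LTI-robust at $r$.

*Proof.* Since $(1+\rho^2)\cos\theta=1-\rho^2$, in any inner product space we have
$$\rho^2|x'+x\cos\theta|^2-|x'-x\cos\theta|^2=(1-\rho^2)\big(r^2|x|^2-|x'-x|^2\big).\tag{6}$$
Multiply all signals at node $v$ by $\lambda_v$. This preserves the node equations, and it replaces $(x_e,x_e')$ by
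$$(\xi_e,\xi_e')=\lambda_{{\rm head}(e)}(x_e\cos\theta_e,\;x_e').$$
Part (b) follows by undoing this scaling and applying (6) and Lemma 1(a).

For (a), put $\delta=\xi'-\xi$, so that $\xi'+\xi=H\delta$. Apply (6) to the pair $(x_e,x_e'-d_e)$ in $L_2[0,\tau]$. For some constant $c$, this gives
$$\|\delta_e\|_\tau\le\rho_e\|(H\delta)_e\|_\tau+c\|d_e\|_\tau.\tag{7}$$
Increase the $\rho_e$ slightly, so that they are positive and (5) still holds. Then $u=R^{-1/2}\Gamma^{1/2}\delta$ satisfies
$$\|u\|_\tau\le\|A_\rho\|_\infty\|u\|_\tau+c'\|d\|_\tau.$$
This bounds $\delta$, hence $\xi=G\delta$ and $\xi'$, and hence $w$. ∎

*Proof of Theorem 1.* Lemma 2(a) gives 3) ⇒ 1), and 1) ⇒ 2) is trivial.

For 2) ⇒ 3), suppose that $A=A_\rho(j\omega)$ has largest singular value $\sigma\ge1$ for some $\omega\in[0,\infty]$. The matrix $U=\Gamma^{-1}\Omega(j\omega)$ is block diagonal and unitary, and $UA$ is symmetric by (4).

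Takagi's theorem [15] states that a complex symmetric matrix equals $V\Sigma V^T$, with $V$ unitary and $\Sigma$ the diagonal matrix of singular values. Hence $UAu=\sigma\bar u$ for some $u\ne0$. If $\omega\in\{0,\infty\}$, then $UA$ is real, and we take instead a real eigenvector with eigenvalue $\pm\sigma$. In both cases $|(Au)_e|=\sigma|u_e|$ on every link. Thus $\delta=\Gamma^{-1/2}R^{1/2}u$ is nonzero and
$$|\delta_e|\le\sigma|\delta_e|=\rho_e|(H\delta)_e|.\tag{8}$$
Lemma 2(b), applied to $(G\delta,G\delta+\delta)$, shows that 2) fails.

For the last assertion, take $\rho_e=r_e/(2+r_e)$. If $\|A_\rho\|_\infty\ge1$, the same argument gives (8). Since $H\delta=2G\delta+\delta$, it follows that $|\delta_e|\le r_e|(G\delta)_e|$, and Lemma 1(a) excludes LTI-robustness. So LTI-robustness at $r$ implies $\|A_\rho\|_\infty<1$.

A perturbation of gain at most $r_e/(1+r_e)$ satisfies $\|\Delta_ex_e\|_\tau\le\rho_e\|2x_e+\Delta_ex_e\|_\tau$. Hence (7) holds with $\delta=w$, and stability follows as in Lemma 2. ∎

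## IV. Networked Robust Stabilization on Trees

### A. The Classification

We now fix the graph and the junctions. The devices range over all those of the given sizes that make the network nominally stable.

**Definition 3.** The network is *exact* if, for all such devices and all $r$, LTI-robustness at $r$ implies robustness at $r$. It has an *unbounded gap* if, for every $\kappa>1$, there are such devices and bounds $r$ for which it is LTI-robust at $r$ but not robust at $r/\kappa$.

A *unitary cascade* is a path in which each junction relates its two link signals by $\xi_2=T\xi_1$, where $T$ is real rational and $T(j\omega)$ is a unitary matrix times a positive constant independent of $\omega$. The cascade of [1] has $T=I$. The next proposition is a small extension of the theorem of [1], proved in Appendix B.

**Proposition 1.** Every unitary cascade is exact.

Let $E_k$ be the block column of the identity that corresponds to the rows of device $k$ in $K$. Define
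$$Z_k=K^{-1}E_kK_k,$$
the response of the link signals to an error at device $k$. Let $Z_{fk}$ be its block on link $f$, and put $\Pi_{lk}=Z_{e_lk}$.

Let $\mathcal B$ be the space of vectors over $\mathbb R(s)$ that satisfy all junction equations with $x'=x$. It is spanned by the columns of the $Z_k$ and has dimension $\sum_kp_k$. The nondegeneracy assumptions are as follows.

* **(A1)** For some stabilizing choice of devices, $\Pi_{lk}\not\equiv0$ for all $k\ne l$.
* **(A2)** For each link $e$, the map $x\mapsto x_e$ sends $\mathcal B$ onto $\mathbb R(s)^{n_e}$.

The first says that every device affects every other. The second says that the junctions do not confine any link signal to a proper subspace.

**Theorem 2.** *A network on a tree that satisfies (A1) and (A2) is exact if and only if*

1. *all its devices are scalar and it is reciprocal, or*
2. *it is a unitary cascade.*

**Theorem 3.** *Let a network on a tree satisfy (A1), with all links scalar and all junction matrices constant. Then either it is reciprocal, and hence exact, or it has an unbounded gap.*

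As an example, let scalar agents with inputs $u_k$ and outputs $y_k$ be attached by uncertain links to one junction $u=Ly$, where $L$ is a real irreducible matrix. Assumption (A1) holds for small generic constant agents $y_k=\epsilon_ku_k$, since the off-diagonal entries of $(I-L\operatorname{diag}(\epsilon_k))^{-1}L$ are then nonzero.

Condition (3) says that $DL$ is symmetric for some nonsingular real diagonal $D$. So undirected coupling is exact, and (5) decides its robustness. Every irreducible coupling that cannot be symmetrized in this way has an unbounded gap. A directed ring of three agents is the simplest case.

The idea of the proofs is to make one device resonate at two frequencies. Near each resonance, $G$ is almost of rank one, and this determines how the links must be weighted against one another. If the two weightings differ, a perturbation that moves energy between the frequencies does better than every LTI perturbation.

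### B. Changing One Device

Let $W_k$ be the transfer matrix from $w$ to the signal at device $k$, with blocks $W_{kf}$. The definitions give $K_kW_k=0$, $K_k\Pi_{kk}=K_k$, and $K_l\Pi_{lk}=0$ for $l\ne k$. Since $Z_k$ has the right factor $K_k$, the matrix $\Pi_{kk}$ is a projection of rank $p_k$ with kernel $\ker K_k$.

**Lemma 3.** For $k\ne l$,
$$W_{ke_l}=\pm\Pi_{kl},\qquad W_{ke_k}=\pm(I-\Pi_{kk}).\tag{9}$$
On a tree, if link $f$ separates device $k$ from device $l$, then
$$W_{kf}Z_{fl}=\pm\Pi_{kl},\qquad W_{kf}Z_{fk}=0.\tag{10}$$

*Proof.* Assign the signals $Z_la$ to all link ends, except that device $l$ receives $(\Pi_{ll}-I)a$. All node equations hold, and $w$ equals $\pm a$ on $e_l$ and zero elsewhere. Reading off the device signals gives (9).

Next use $Z_la$ on the side of $f$ that contains $k$, and zero on the other side. All node equations hold, and $w$ equals $\pm Z_{fl}a$ on $f$ and zero elsewhere. This gives the first identity in (10). For the second, use zero on the side that contains $k$, and $Z_ka$ on the other side. ∎

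Each side of a link in a tree contains a device. So, for the devices in (A1), identity (10) shows that no block $Z_{fk}$ or $W_{kf}$ vanishes identically.

**Lemma 4.** For $Q\in\mathcal{RH}_\infty$, replace $K_k$ by $K_k(I-Q(I-\Pi_{kk}))$. The network remains nominally stable, and
$$G\ \mapsto\ G+Z_kQW_k,\qquad Z_l\ \mapsto\ Z_l+Z_kQ\Pi_{kl}\quad(l\ne k).\tag{11}$$
Up to a left factor invertible in $\mathcal{RH}_\infty$, every stabilizing replacement of device $k$ has this form.

*Proof.* Let $S$ select the link $e_k$. The new nominal matrix is $K(I-N)$, where $N=Z_kQ(I-\Pi_{kk})S$. Since $N^2=0$, its inverse is $(I+N)K^{-1}$. This gives stability and the formula for $Z_l$.

The vector $x=(G+Z_kQW_k)w$ satisfies all the unchanged equations. Its signal at device $k$ is $W_kw+\Pi_{kk}QW_kw$, which the new device maps to $-K_kQW_kw+K_kQW_kw=0$. This proves the formula for $G$.

Finally, let $\tilde K_k$ be stabilizing, with nominal matrix $\tilde K$. Then $\tilde KK^{-1}$ differs from $I$ only in block row $k$. Its diagonal block $\tilde K_kSK^{-1}E_k$ is therefore invertible in $\mathcal{RH}_\infty$. Normalize this block to $I$ and take $Q=-SK^{-1}E_k\tilde K_k$. ∎

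In the counterexamples below, $Q$ is strictly proper, so a device with a proper transfer matrix remains proper.

A *mode* of device $k$ at frequency $\omega$ is a pair
$$(x,z)=\big(Z_k(j\omega)a,\ W_k(j\omega)^Tb\big),$$
where $a$ and $b$ are complex vectors. The following key lemma is proved in Appendix C.

**Lemma 5.** Let $(x^i,z^i)$, $i=1,2$, be modes of the same device at distinct frequencies $\omega_i\in(0,\infty)$. Let $e\ne f$ be links.

(a) Suppose that the blocks of both modes on $e$ and $f$ are all nonzero, and that
$$\chi_i=\frac{|x_e^i|\,|z_f^i|}{|z_e^i|\,|x_f^i|}$$
satisfies $\chi_1\ne\chi_2$. Then the network is not exact.

(b) Suppose that $x_f^1=0$ and $z_f^2=0$, while $x_e^1,z_f^1,z_e^2,x_f^2$ are nonzero. Then the network has an unbounded gap.

### C. Scalar Devices

Let all devices be scalar, and choose them as in (A1). The vector $g_k=JK_k^T$ spans $\ker K_k$. For $k\neq l$ we can therefore write
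$$\Pi_{kl}=g_kB_{kl}K_l$$
with a nonzero rational function $B_{kl}$. Consider the cycle condition
$$B_{kl}B_{lm}B_{mk}=B_{lk}B_{ml}B_{km}\quad\text{for all distinct }k,l,m.\tag{12}$$

**Proposition 2.** Let all devices be scalar, and assume (A1).

(a) If (12) fails, the network has an unbounded gap. This holds on any graph.

(b) Suppose that (12) holds, the graph is a tree, and (A2) holds. Then there are skew-symmetric rational matrices $\Omega_e$, with $\Omega_{e_1}=\pm J$, that satisfy (3) over $\mathbb R(s)$. For every stabilizing choice of scalar devices,
$$W_1^T\Omega_{e_1}=\pm\Omega Z_1.\tag{13}$$

*Proof.* (a) Say (12) fails for devices $1,2,3$. Apply Lemma 4 to device 3, and put $q=K_3Qg_3$. Then
$$B_{21}\mapsto B_{21}+B_{23}qB_{31},\qquad B_{12}\mapsto B_{12}+B_{13}qB_{32}.$$
At a generic frequency, these expressions vanish for different values of $q$. Take two generic frequencies, and choose $Q$ so that only the first expression vanishes at $\omega_1$ and only the second at $\omega_2$.

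In the new network, take modes of device 1 with $K_1a\ne0$ and $g_1^Tb\ne0$. By (9), they satisfy the hypotheses of Lemma 5(b) with $e=e_1$ and $f=e_2$.

(b) Put $c_1=1$ and $c_k=B_{1k}/B_{k1}$. Condition (12) gives $c_kB_{kl}=c_lB_{lk}$. On $\mathcal B$, define the skew forms
$$\phi_k(x,\tilde x)=c_k\,x_{e_k}^TJ\tilde x_{e_k}.$$
The columns $X_k=K^{-1}E_k$ are a basis of $\mathcal B$. On link $e_k$, the column $X_l$ equals $B_{kl}g_k$ if $l\ne k$, while $X_k$ has a value $u$ with $u^TJg_k=-K_ku=-1$. Hence, for $k\ne l$,
$$\sum_i\phi_i(X_k,X_l)=-c_kB_{kl}+c_lB_{lk}=0.$$
Thus $\sum_i\phi_i=0$ on $\mathcal B$.

For a link $f$, let $\Phi_f$ be the sum of the $\phi_k$ over the devices on its head side. If $x\in\mathcal B$ has $x_f=0$, then its restriction $x^+$ to the head side, extended by zero, also lies in $\mathcal B$. Therefore
$$\Phi_f(x,\tilde x)=\sum_i\phi_i(x^+,\tilde x)=0.$$
So $\Phi_f$ depends only on the values on $f$. By (A2), $\Phi_f(x,\tilde x)=x_f^T\Omega_f\tilde x_f$ for a unique skew-symmetric $\Omega_f$, and $\Omega_{e_1}=\pm J$.

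At a junction, $\Phi_f$ is the sum of the $\phi_k$ over the branch through $f$ if $f$ is outgoing, and minus that sum if $f$ is incoming. Since $\sum_i\phi_i=0$, identity (3) holds for elements of $\mathcal B$. Every solution of the junction equation extends to an element of $\mathcal B$: on each branch, use an element with the required value on the connecting link, which (A2) supplies. This proves (3) at junctions. At scalar devices it is automatic.

Consequently (4) holds for every stabilizing choice of scalar devices. If device 1 is the head of $e_1$, then $Z_1$ is block column $e_1$ of $-G$, and $W_1$ is block row $e_1$ of $G+I$. If it is the tail, they are the corresponding column of $G+I$ and row of $G$. In both cases, (13) is block column $e_1$ of the first identity in (4). ∎

### D. Proofs of the Classification Theorems

*Proof of Theorem 2.* Sufficiency follows from Theorem 1 and Proposition 1, because changing scalar devices preserves reciprocity.

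For necessity, assume exactness and start from the devices in (A1). A tree without junctions is a unitary cascade, so assume that there is a junction.

Fix a generic frequency $\omega_0$. For each device, fix a mode at $\omega_0$ all of whose blocks are nonzero. Let $\omega\ne\omega_0$ be generic. By *retuning* a device we mean applying Lemma 4 with $Q(j\omega_0)=0$ and with any chosen value of $Q(j\omega)$. Retuning leaves the modes at $\omega_0$ unchanged.

Lemma 5(a) now gives constants $\chi_{kf}>0$, independent of $\omega$ and of any retunings, such that
$$|x_{e_k}|\,|z_f|=\chi_{kf}\,|z_{e_k}|\,|x_f|\tag{14}$$
for every mode of device $k$ at $\omega$ in which these four blocks are nonzero. Below, all matrices are evaluated at $j\omega$.

**Step 1: dimensions.** Suppose that $Z_{fk}\ne0$ and $W_{kf}\ne0$. In (14), fix $b$ and vary $a$, and then fix $a$ and vary $b$. By (9) and continuity, there are $\alpha,\beta>0$ such that, for all $a$ and $b$,
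$$|Z_{fk}a|=\alpha|\Pi_{kk}a|,\qquad |W_{kf}^Tb|=\beta|(I-\Pi_{kk})^Tb|.\tag{15}$$
Taking $f=e_l$ gives $\operatorname{rank}\Pi_{lk}=p_k$ and $\operatorname{rank}\Pi_{kl}=m_k$. Exchanging $k$ and $l$, we obtain
$$\operatorname{rank}\Pi_{lk}=p_k=m_l\qquad(k\ne l).\tag{16}$$

**Step 2: three or more devices must all be scalar.** In this case, (16) forces all $p_k$ and $m_k$ to equal one number $p$. Each $\Pi_{lk}$ with $l\ne k$ then induces an isomorphism from $\mathbb C^{2p}/\ker K_k$ onto $\ker K_l$.

Retuning device 3 replaces $\Pi_{21}$ and $\Pi_{12}$ by
$$\Pi_{21}+\Pi_{23}Q\Pi_{31},\qquad \Pi_{12}+\Pi_{13}Q\Pi_{32}.$$
Viewed as a map between $p$-dimensional spaces, each is a bijective affine function of the map $\ker K_3\to\mathbb C^{2p}/\ker K_3$ induced by $Q$. We can therefore give the first one rank one while keeping the second nonzero. By (15) for the retuned network, the first has rank $p$. Hence $p=1$.

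**Step 3: two devices that are not both scalar give a unitary cascade.** With two devices, the tree is a path. By (16), both end links have dimension $n=p_1+p_2=\dim\mathcal B$. By (A2), the elements of $\mathcal B$ satisfy $x_f=T_fx_{e_1}$, with $T_f$ rational and surjective. Since $n\ge3$, we may number the devices so that $p_1\ge2$.

By (15), the ratio $|T_fu|/|u|$ is a positive constant on the range of $\Pi_{11}$. Retuning device 2 replaces $\Pi_{11}$ by $\Pi_{11}+\Pi_{12}Q\Pi_{21}$. By (16), $\Pi_{21}$ is injective on the range of $\Pi_{11}$, and $\Pi_{12}$ maps onto the complement $\ker K_1$. Small retunings therefore produce every $p_1$-dimensional subspace near the original range. The ratio is constant on each of them, because $Z_{f1}$ and $W_{1f}$ remain nonzero.

Take independent vectors $u_0,u_1$ in the original range. Every $u$ near $u_0$ lies, together with $u_1$, in one of these subspaces. So $|T_fu|=\tau_f|u|$ on an open set, and hence everywhere, for some $\tau_f>0$. Since $T_f$ is surjective, $T_f/\tau_f$ is unitary.

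By (10), $W_{1f}T_f$ is $\pm I$ on $\ker K_1$ and zero on the range of $\Pi_{11}$. Thus $W_{1f}T_f=\pm(I-\Pi_{11})$. Modes of device 1 therefore satisfy
$$|x_f|=\tau_f|x_{e_1}|,\qquad |z_{e_1}|=\tau_f|z_f|.$$
Now (14) gives $\tau_f^2=1/\chi_{1f}$, which is independent of $\omega$.

As in Proposition 2, every solution of a junction equation extends to $\mathcal B$. The junction between consecutive links $f,f'$ therefore has transmission matrix $T_{f'}T_f^{-1}$. These conclusions extend from generic frequencies to all frequencies by continuity. The network is a unitary cascade.

**Step 4: scalar devices give reciprocity.** Exactness excludes an unbounded gap, so Proposition 2 supplies the matrices $\Omega_e$. It remains to show that they are constant multiples of unitary matrices on the imaginary axis.

Take $a$ with $K_1a\ne0$, and put $b=\Omega_{e_1}a$. By (13), the corresponding mode has $z=\pm\Omega x$, and this remains true after retuning. Both $Z_1$ and $W_1$ have rank one and nonzero blocks. Hence all blocks of this mode are nonzero, and they stay so under small retunings. Since $\Omega_{e_1}=\pm J$, identity (14) becomes
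$$|\Omega_fx_f|=\chi_{1f}|x_f|.\tag{17}$$

Retune the devices $l\ge2$ in turn, using fixed matrices multiplied by small complex parameters $q_l=K_lQg_l$. By (11), $X_1$ becomes
$$X_1+\sum_{l\ge2}q_lB_{l1}X_l+O(|q|^2).$$
The vector $x$ is an arbitrary nonzero multiple of this one. Since every $B_{l1}\ne0$, the inverse function theorem shows that these vectors cover an open subset of the span of the $X_l(j\omega)$.

By (A2), identity (17) then holds on an open subset of $\mathbb C^{n_f}$, and so everywhere. Thus $\Omega_f(j\omega)/\chi_{1f}$ is unitary at generic frequencies. In particular, $\Omega_f$ has no poles on the axis or at infinity. Unitarity and (3) extend to all frequencies by continuity. ∎

*Proof of Theorem 3.* Let $f$ separate devices $k$ and $l$. By (10), the range of $Z_{fk}$ is nonzero and lies in $\ker W_{kf}$, while the range of $Z_{fl}$ does not. Together they span $\mathbb R(s)^2$, so (A2) holds.

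If (12) fails, Proposition 2(a) gives an unbounded gap. Otherwise, Proposition 2(b) gives $\Omega_f=c_f(s)J$, and $c_f\not\equiv0$ by (13). Choose a real $s_0$ at which all $c_f$ are finite and nonzero. Because the junctions are constant, (3) also holds with the constant matrices $c_f(s_0)J$. The network is therefore reciprocal. ∎

### E. Synthesis and Scalability

Two practical features of (1) carry over to reciprocal networks. The first is tractable synthesis, which follows at once from Theorem 1 and Lemma 4.

**Corollary 1.** *Let the network be nominally stable and reciprocal, let $r$ be balanced, and let device $k$ be a scalar controller. Some stabilizing LTI replacement of this controller makes the network robust at $r$ if and only if*
$$\inf_{Q\in\mathcal{RH}_\infty}\big\|R^{1/2}\Gamma^{1/2}(H+2Z_kQW_k)\Gamma^{-1/2}R^{1/2}\big\|_\infty<1,$$
*where $\rho_e=\tan(\theta_e/2)$. The same condition characterizes LTI-robustness.*

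This is one convex model-matching problem, however many links are uncertain.

The second feature is locality. Let all $r_e>0$, and define
$$S_\theta(u,u')=\frac{(|u|^2+|u'|^2)\cos\theta-2\operatorname{Re}u^*u'}{\sin\theta}.$$
For $\rho=\tan(\theta/2)$, we have $2S_\theta(u,u')=\rho^{-1}|u'-u|^2-\rho|u'+u|^2$. Hence (5) is equivalent to
$$\sum_e\gamma_eS_{\theta_e}(\xi_e,\xi_e')>0\tag{18}$$
for every nonzero solution of the node equations, at every $\omega\in[0,\infty]$.

The matrix of this Hermitian form has one diagonal block per node, and couples only adjacent nodes. On a tree, it can be tested by eliminating nodes from the leaves toward a root. For nodes of bounded size, the cost per frequency is linear in the number of nodes. If a component changes and nominal stability is retained, only the eliminations on its path to the root need to be repeated.

## V. Conclusion

The arcsine condition has an exact counterpart on every reciprocal tree, and on every reciprocal graph with balanced bounds. Among trees satisfying (A1) and (A2), reciprocal networks of scalar devices and unitary cascades are the only ones on which LTI-robustness always guarantees nonlinear robustness.

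The counterexamples use two uncertain links, possibly with very different bounds, and devices that may be unstable or lightly damped. Smaller device classes may therefore admit further exact networks. For graphs with cycles, Theorem 1 and Proposition 2(a) apply, but we have not obtained a full classification.

## Appendix A: Proof of Lemma 1

(a) Put $x=G(j\omega)w$. The matrix $w_ex_e^*/|x_e|^2$, taken as zero if $x_e=0$, has norm at most $r_e$. It is the value at $j\omega$ of some $\Delta_e\in\mathcal{RH}_\infty$ of the same norm. To obtain one, realize the phases of the entries of the two vectors by first-order all-pass functions [14], or use a constant if $\omega\in\{0,\infty\}$.

Then $I-\Delta G$ is singular at $j\omega$. Signals with spectrum concentrated near $\omega$ violate Definition 1.

(b) Let $w(t)=\sum_i\operatorname{Re}(w^ie^{j\omega_it})$ and $x=Gw$. On $I_n=[nL,(n+1)L)$, the energies of $w_e$ and $x_e$ are
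$$\frac L2\sum_i|w_e^i|^2+O(1),\qquad \frac L2\sum_i|(G(j\omega_i)w^i)_e|^2+O(1),$$
uniformly in $n$ and $L$. For large $L$, we thus have $\|w_e\|_{I_{n+1}}\le r_e\|x_e\|_{I_n}$ for all $n$.

Put $\Delta_e=0$ if $w_e=0$. Otherwise, let $\Delta_eu$ vanish on $I_0$, and set
$$\Delta_eu=\frac{\langle u,x_e\rangle_{I_n}}{\|x_e\|_{I_n}^2}\,w_e\quad\text{on }I_{n+1}.$$
This operator is linear and causal, with gain at most $r_e$. The loop can be solved one interval at a time, so it is well-posed. The disturbance $d=w-\Delta x$ vanishes outside $I_0$, while $w$ has infinite energy. ∎

## Appendix B: Proof of Proposition 1

Number the links $1,\dots,l$ along the path. Let $T_i$ be the product of the relay matrices from link 1 to link $i$, so that $T_i(j\omega)/\tau_i$ is unitary for a constant $\tau_i>0$. Apply $T_i(j\omega)^{-1}$ to both signals of link $i$.

Solutions of the node equations become chains $\zeta_0,\dots,\zeta_l$, in which link $i$ joins $\zeta_{i-1}$ and $\zeta_i$. The only constraint is that $\zeta_0$ and $\zeta_l$ lie in two complementary subspaces determined by the devices. Let $\varphi(\omega)\in(0,\pi/2]$ be the smallest angle between these subspaces, and put $\Theta=\sum_i\theta_i$.

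Suppose that $\Theta\ge\varphi(\omega)$ for some $\omega$. Choose unit vectors $\zeta_0,\zeta_l$ in the two subspaces with $\zeta_0^*\zeta_l=\cos\varphi(\omega)$, real if $\omega\in\{0,\infty\}$. Place the other $\zeta_i$ along the arc between them, in steps of angle at most $\theta_i$. Then $|\zeta_i-\zeta_{i-1}|\le\tan(\theta_i/2)|\zeta_i+\zeta_{i-1}|$, and Lemma 2(b) excludes LTI-robustness.

Otherwise $\Theta<\min_\omega\varphi(\omega)$, and we may enlarge the bounds slightly so that all $\theta_i>0$. Completing the square gives
$$\min_u\big[S_\alpha(u_0,u)+S_\beta(u,u_1)\big]=S_{\alpha+\beta}(u_0,u_1)$$
for $\alpha,\beta>0$ with $\alpha+\beta<\pi$, and the minimizer is unique. With $\gamma_i=\tau_i^{-2}$, the left side of (18) is therefore
$$\sum_iS_{\theta_i}(\zeta_{i-1},\zeta_i)\ge S_\Theta(\zeta_0,\zeta_l)\ge\frac{\cos\Theta-\cos\varphi(\omega)}{\sin\Theta}\big(|\zeta_0|^2+|\zeta_l|^2\big).$$
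If it is zero, then $\zeta_0=\zeta_l=0$, and uniqueness of the minimizers makes every $\zeta_i$ zero. So (18) holds, and Lemma 2(a) gives robustness. ∎

## Appendix C: Proof of Lemma 5

We first prove a reduction. Let $\kappa\ge1$. Suppose that there are numbers $\hat r_e,\hat r_f>0$ and vectors $w^1,w^2$, supported on $e$ and $f$, with
$$h_i:=\sum_{g\in\{e,f\}}\hat r_g|x_g^i|\,|z_g^i|<1\qquad(i=1,2),\tag{19}$$
$$\sum_i|w_g^i|^2<\frac{\hat r_g^2}{\kappa^2}\sum_i|x_g^i|^2\,|(z^i)^Tw^i|^2\qquad(g=e,f).\tag{20}$$
We claim that some replacement of the device, say device $k$, makes the network LTI-robust at some $r$ but not robust at $r/\kappa$.

Choose $a,b\in\mathcal{RH}_\infty$ so that $x=Z_ka$ and $z=W_k^Tb$ take the values $x^i,z^i$ at $j\omega_i$. Let
$$h(\omega)=\sum_{g\in\{e,f\}}\hat r_g|x_g(j\omega)|\,|z_g(j\omega)|,\qquad q(s)=\sum_{i=1}^2\frac{2\eta s}{s^2+2\eta s+\omega_i^2}.$$
The $i$th term of $q$ has modulus at most one on the axis and equals one at $j\omega_i$. As $\eta\downarrow0$, it tends to zero uniformly outside any neighborhood of $\pm j\omega_i$. Since $h$ is bounded and continuous, we can fix $\eta$ so small that $\sup_\omega|q(j\omega)|h(\omega)<1$, and so that (20) still holds with the factors $|q(j\omega_i)|^2$ inserted on the right.

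Apply Lemma 4 with $Q=tq\,ab^T$, which gives
$$G_t=G+tq\,xz^T.$$
Put $r_g=\hat r_g/t$ for $g=e,f$, and $r_g=0$ on the other links. For an LTI perturbation within these bounds, the scalar $\psi=tq\,z^T\Delta x$ satisfies $\|\psi\|_\infty\le\sup|q|h<1$. Hence
$$(I-tq\,\Delta xz^T)^{-1}=I+\frac{tq\,\Delta xz^T}{1-\psi}$$
lies in $\mathcal{RH}_\infty$, with norm bounded independently of $t$ and $\Delta$.

The remaining term $\Delta G$ of $\Delta G_t$ has norm $O(1/t)$. So, for large $t$, the matrix $I-\Delta G_t$ is invertible in $\mathcal{RH}_\infty$ for all these $\Delta$. The network is then LTI-robust at $r$.

On the other hand, as $t\to\infty$,
$$r_g\,|(G_t(j\omega_i)w^i)_g|\ \longrightarrow\ \hat r_g\,|q(j\omega_i)|\,|x_g^i|\,|(z^i)^Tw^i|.$$
For large $t$, Lemma 1(b) therefore applies with the bounds $r/\kappa$. This proves the claim.

(a) Take $\kappa=\hat r_e=\hat r_f=1$. Rescale the $x^i$ so that $h_1=h_2=1$, which does not change $\chi_i$. For small real $\epsilon_1,\epsilon_2$, put
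$$w_e^i=\Big(|x_e^i|-\frac{\epsilon_i}{|z_e^i|}\Big)\frac{\bar z_e^i}{|z_e^i|},\qquad w_f^i=\Big(|x_f^i|+\frac{\epsilon_i}{|z_f^i|}\Big)\frac{\bar z_f^i}{|z_f^i|}.$$
Then $(z^i)^Tw^i=1$. For $g=e$ and $g=f$ respectively, the left side of (20) minus the right side equals
$$-2\sum_i\epsilon_i\frac{|x_e^i|}{|z_e^i|}+O(|\epsilon|^2),\qquad 2\sum_i\epsilon_i\frac{|x_f^i|}{|z_f^i|}+O(|\epsilon|^2).$$
The two linear forms are independent because $\chi_1\ne\chi_2$. Some small $\epsilon$ therefore makes both expressions negative. Decreasing $\hat r_e$ and $\hat r_f$ slightly now gives (19) and preserves (20).

(b) Let $\kappa$ be arbitrary. Here $h_1$ and $h_2$ do not depend on $\hat r_f$, so a small $\hat r_e$ gives (19). Let $w^1$ equal $\bar z_f^1/|z_f^1|$ on $f$, and let $w^2$ equal $\epsilon\bar z_e^2/|z_e^2|$ on $e$, both being zero elsewhere. Then (20) holds provided that
$$\kappa\epsilon<\hat r_e|x_e^1|\,|z_f^1|,\qquad \kappa<\epsilon\,\hat r_f|x_f^2|\,|z_e^2|.$$
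Choose $\epsilon>0$ small, and then $\hat r_f$ large. ∎
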